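# Pathwise Conditioning via Signatures: Almost Sure Divergence of Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least squares regression on the first $N$ signature levels of a process $X$ is a standard way to approximate $\mathbb{E}[Z\,|\,X]$ in mean square. We show that it can fail on almost every observed path. If $X$ is a Brownian motion, possibly with a bounded adapted drift, then the regressions on its unnormalised time-augmented signature are almost surely unbounded for a residual set of square-integrable targets. For the robust signature of absolutely continuous paths, with any normalisation and any prescribed sequence of levels, the same failure occurs for conditional probabilities under a residual set of laws. A positive closed-form substitute for least squares converges almost surely under every law on such paths.

**Keywords:** conditional expectation, conditional distribution, signature, orthogonal polynomials on path space, almost sure convergence, nonparametric regression.

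## 1 Introduction

A filter or a forecast is evaluated on the one trajectory that has been observed. Its user therefore needs to know whether refining the approximation leads to the right answer on that trajectory. Convergence in mean square gives no such assurance.

Alaifari and Schell [2] proved that conditional expectations given a process $X$ are $L^2$-limits of linear functionals of its robust signature, which are found by least squares. Their convergence is almost sure if the errors are summable, a condition that involves the unknown target. The canonical approximations are the exact minimisers over the first $N$ signature levels, which raises the question:

$$\textit{Does the level-}N\textit{ regression converge to }\ \mathbb{E}[Z\,|\,X]\ \textit{ on almost every path?}\tag{1}$$

This is the signature counterpart of Luzin's problem on Fourier series, which Carleson [6] answered positively.

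Our main result is that the answer to (1) is negative for Brownian motion, whose signature needs no normalisation. It remains negative for every observation process $X=\int b\,\mathrm{d}t+W$ with a bounded adapted signal $b$. In each case, the level-$N$ regressions $\Pi_NZ$ satisfy

$$\Pi_NZ\to Z\ \text{ in } L^2\qquad\text{but}\qquad \sup_N|\Pi_NZ|=\infty\ \text{ almost surely}\tag{2}$$

for a residual set of square-integrable functions $Z$ of $X$, see Theorem 4.4. The proof rests on a sharp threshold for signature approximation. For a positive polynomial $\psi$ and large $a$, the regression of $\exp(\mathrm{i}a\int\psi\,\mathrm{d}X^1)$ changes from negligible to almost exact at the level $a^2\mathfrak n(\psi)$, where

$$\mathfrak n(\psi):=\tfrac12\big(\|\psi\|_{L^2[0,1]}^2+\|\psi\|_{L^4[0,1]}^2\big),\tag{3}$$

see Theorem 3.5. This reduces (2) to a construction on tori of high dimension.

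We also answer (1) in the setting of [2]. For every normalisation and every sequence of levels, however sparse, the regressions for a conditional *probability* diverge almost surely under a residual set of laws (Theorem 5.1). The summability condition of [2] therefore cannot be replaced by a growth condition on the levels that is independent of the law. The fault lies with exact minimisation, since explicit ratios of expected signature terms do converge almost surely under every law (Proposition 5.2).

Turning to earlier work, robust signatures were introduced in [9], and their $L^p$-density was obtained in [4] independently of [2]. Density without normalisation is proved in [7, 8]. The closest work to ours is [8], which develops the level-by-level orthogonal expansion, in particular for Brownian motion, and proves its convergence in $L^2$. Error bounds under regularity assumptions are given in [1, 3, 11]. To our knowledge, none of these works answers (1). We borrow Stein's random translations [17], Kitaev's phase estimation [14], the rearranged Haar series of Ul'yanov and Olevskii (see [13]) and the form of Bernstein–Durrmeyer operators [5], as indicated below.

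The paper is organised as follows. Section 2 places (1) within the theory of orthogonal series. Section 3 establishes the threshold (3), and Section 4 proves (2). Section 5 treats robust signatures and conditional distributions, and Section 6 lists what remains open. Three auxiliary proofs are given in Appendix A.

## 2 Motivation: Conditioning on a Single Observed Path

Let $V$ be a finite-dimensional space of square-integrable functions of $X$. The *regression* of $Z\in L^2$ on $V$ is the minimiser of $\mathbb{E}|Z-r|^2$ over $r\in V$. It is the orthogonal projection of $\mathbb{E}[Z\,|\,X]$ onto $V$, so it suffices to study targets that are functions of $X$. A *schedule* is a strictly increasing sequence $(N_j)$ of levels. A set is *residual* if it contains a dense $G_\delta$.

Regressions on nested spaces are partial sums of an orthogonal series. Such partial sums can be large although the full sum is small.

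**Lemma 2.1** (cf. [13])**.** *For each $\eta>0$ there are real orthogonal functions $\varphi_1,\dots,\varphi_q$ on a finite probability space $\Omega_0$ such that*

$$|\varphi_1+\dots+\varphi_q|\le\eta\qquad\text{and}\qquad\mathbb{P}\big(\max_l|\varphi_1+\dots+\varphi_l|>1/\eta\big)>1-\eta .$$

*Proof.* See Appendix A.1. □

**Remark 2.2.** The system in Lemma 2.1 is built for the purpose, whereas the Brownian signature leaves no choice of basis or ordering. Nor can (2) be seen from the terminal value alone. Regressions on the powers of $W^1_1$ are partial sums of a one-dimensional Hermite series, and these converge almost surely [6, 16]. ◆

## 3 The Signature Level of a Brownian Functional

### 3.1 Signatures and Admissible Laws

Fix $d\ge1$. All paths are defined on $[0,1]$, take values in $\mathbb{R}^d$ and start at the origin, and we set $x^0_t:=t$. For a word $w=i_1\cdots i_k$ over $\{0,\dots,d\}$, put

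$$S_w(x):=\int_{\Delta_k}\mathrm{d}x^{i_1}_{t_1}\cdots\mathrm{d}x^{i_k}_{t_k},\qquad V_N:=\operatorname{span}\{S_w\mid |w|\le N\},$$

where $\Delta_k=\{0\le t_1\le\dots\le t_k\le1\}$. The shuffle identity writes $S_wS_{w'}$ as a sum of coordinates of length $|w|+|w'|$. Hence $V_NV_{N'}\subseteq V_{N+N'}$.

In Sections 3 and 4, $X$ is the coordinate process, $P$ is Wiener measure, the $S_w$ are Stratonovich integrals, and complex scalars are allowed.

**Definition 3.1.** A law $Q$ is *admissible* if it has a density $\rho=\mathrm{d}Q/\mathrm{d}P>0$ with $\rho,1/\rho\in L^p(P)$ for all $p<\infty$. We write $\Pi^Q_N$ for the orthogonal projection of $L^2(Q)$ onto $V_N$.

**Example 3.2** (Filtering)**.** Let $W$ be a Brownian motion and $b$ a bounded progressively measurable process in a common filtration. By Girsanov's theorem, $\int_0^\cdot b\,\mathrm{d}t+W$ is a Brownian motion under an equivalent measure, and the likelihood ratio has all positive and negative moments. By Jensen's inequality, so does its conditional expectation given this process. The law of the process is therefore admissible. ◆

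For $\boldsymbol i\in\{1,\dots,d\}^k$, let $I_{\boldsymbol i}(\phi)$ be the iterated Itô integral of a kernel $\phi\in L^2(\Delta_k)$. Let $\mathcal O_{k,j}\subset L^2(\Delta_k)$ consist of the polynomials of degree at most $j$ that are orthogonal to all polynomials of degree less than $j$. Put $H_{k,j}:=\bigoplus_{\boldsymbol i}I_{\boldsymbol i}(\mathcal O_{k,j})$.

**Lemma 3.3.** *We have the orthogonal decomposition $V_N=\bigoplus_{k+j\le N}H_{k,j}$ in $L^2(P)$. The union of the $V_N$ is dense in $L^p(P)$ for all $p<\infty$. It is thus dense in $L^2(Q)$ and in $L^2(\rho^{-1}P)$ if $Q$ is admissible.*

*Proof.* This is essentially known, cf. [8, Section 4.2]; see Appendix A.2. □

### 3.2 The Level of an Oscillating Exponential

Fix a real polynomial $\psi$ that is strictly positive on $[0,1]$. Constants in this section may depend on $\psi$. Set

$$F_{a,\psi}:=\exp\Big(\mathrm{i}a\int_0^1\psi\,\mathrm{d}X^1\Big).$$

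**Proposition 3.4.** *For each $\varepsilon>0$ there is $c>0$ such that, for all large $a$, the projection of $F_{a,\psi}$ onto the sum of those $H_{k,j}$ with $|k+j-a^2\mathfrak n(\psi)|\ge\varepsilon a^2$ has $L^2(P)$-norm at most $e^{-ca^2}$.*

*Proof.* The $k$-th chaos component of $F_{a,\psi}$ is $e^{-a^2\|\psi\|_2^2/2}(\mathrm{i}a)^kI_{1\cdots1}(\phi)$, where $\phi(t):=\prod_{i\le k}\psi(t_i)$. The squared norms of these components form a Poisson law with mean $a^2\|\psi\|_2^2$. It remains to locate the components $\phi_j\in\mathcal O_{k,j}$ of $\phi$.

*Step 1: an operator that measures the degree.* In the gap coordinates $y_i=t_i-t_{i-1}$, with $t_0=0$, consider the classical operator (cf. [10])

$$\mathcal J:=-\sum_{i,l}\partial_i\,(y_i\delta_{il}-y_iy_l)\,\partial_l=-\sum_iy_i\partial_i^2+\sum_{i,l}y_iy_l\partial_i\partial_l-\sum_l\big(1-(k+1)y_l\big)\partial_l .\tag{4}$$

On each face of the simplex, its coefficient matrix annihilates the normal vector. So $\mathcal J$ is symmetric on functions that are smooth up to the boundary. It multiplies a homogeneous polynomial of degree $j$ by $j(j+k)$, up to terms of lower degree. Hence $\mathcal J=j(j+k)$ on $\mathcal O_{k,j}$.

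*Step 2: the function $\mathcal J\phi/\phi$ is concentrated.* In the coordinates $t$, the coefficient matrix is $G(t_i,t_l)$ with $G(s,t)=s\wedge t-st$. Writing $\ell:=\psi'/\psi$, we obtain

$$\frac{\mathcal J\phi}{\phi}=\sum_{i\ne l}K(t_i,t_l)+O(k),\qquad K(s,t):=-\big[\mathbb 1_{s<t}-t+G(s,t)\ell(s)\big]\ell(t).$$

Under the probability measure $\phi^2\mathrm{d}t/\|\phi\|^2$, the $t_i$ are the order statistics of $k$ independent variables with density $\varrho:=\psi^2/\|\psi\|_2^2$. Let $H(t):=\int_0^t\varrho-t$. Since $\ell\varrho=\varrho'/2$, integration by parts gives $\int G(s,t)\ell(s)\varrho(s)\,\mathrm{d}s=-H(t)/2$. Thus

$$\mu:=\iint K(s,t)\varrho(s)\varrho(t)\,\mathrm{d}s\,\mathrm{d}t=-\frac14\int H\varrho'=\frac14\big(\|\varrho\|_2^2-1\big).$$

Put $B:=k^{-2}\mathcal J\phi/\phi-\mu$. Changing one of the independent variables changes the double sum by $O(k)$. The bounded differences inequality [15] therefore gives, under the same measure,

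$$\|B\|_{L^{2r}}\le C\sqrt{r/k}\qquad(r\ge1).\tag{5}$$

*Step 3: high powers of $\mathcal J$.* Let $\mathcal A:=k^{-2}\mathcal J-\mu$. Then $\mathcal A(u\phi)=(Bu+k^{-2}\mathcal Lu)\phi$, where

$$\mathcal Lu:=\mathcal Ju-2\sum_{i,l}(y_i\delta_{il}-y_iy_l)(\partial_i\log\phi)\,\partial_lu .$$

Fix a point $y^0$ of the simplex and let $\Omega_s:=\{y\in\mathbb{C}^k\mid\|y-y^0\|_1\le s\}$. Choose $s_0\le1$ such that $\psi$ has no complex zero within distance $2s_0$ of $[0,1]$.

On $\Omega_{2s_0}$ we have $\|y\|_1\le3$, $|\partial_i\phi/\phi|\le Ck$ and $|\partial_i\partial_l\phi/\phi|\le Ck^2$. By (4), $B$ is holomorphic and bounded by $C$ there. Hence $|B|\le|B(y^0)|+Cs$ on $\Omega_s$ for $s\le s_0$.

At each point of $\Omega_{s_0}$, the operator $\mathcal L$ consists of second derivatives along $\ell^1$-unit vectors, with total weight at most $C$, and a first derivative along a vector of $\ell^1$-norm at most $Ck$. For holomorphic $u$, Cauchy's estimates give

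$$\sup_{\Omega_{s-h}}|\mathcal Lu|\le C\big(h^{-2}+kh^{-1}\big)\sup_{\Omega_s}|u|\qquad(0<h\le s\le s_0).$$

For $1\le r\le k$, start from $u=1$ and the radius $s=s_0\sqrt{r/k}$. Apply these bounds $r$ times, reducing the radius by $h=s/r$ each time. Since $(kh)^{-1}=s_0^{-1}\sqrt{r/k}$, we get $|\mathcal A^r\phi|\le(|B|+C\sqrt{r/k})^r\phi$ at $y^0$. Together with (5), this yields

$$\sum_j\Big|\frac{j(j+k)}{k^2}-\mu\Big|^{2r}\|\phi_j\|^2=\|\mathcal A^r\phi\|^2\le\big(C\sqrt{r/k}\big)^{2r}\|\phi\|^2 .\tag{6}$$

*Step 4: conclusion.* The nonnegative root of $x(x+1)=\mu$ is $x_*=(\|\varrho\|_2-1)/2$. Given $\varepsilon'>0$, apply Markov's inequality to (6) with $r$ a small multiple of $k$. It shows that the indices with $|j/k-x_*|>\varepsilon'$ carry a fraction of $\|\phi\|^2$ that is exponentially small in $k$. The Poisson law of $k$ is exponentially concentrated as well. Finally, $\|\varrho\|_2=\|\psi\|_4^2/\|\psi\|_2^2$, so that $\|\psi\|_2^2(1+x_*)=\mathfrak n(\psi)$. □

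The exponential bound allows us to change the measure without knowing the orthogonal polynomials of the new law.

**Theorem 3.5** (Threshold Level)**.** *Let $Q$ be admissible and let $\psi$ be a polynomial that is strictly positive on $[0,1]$. If $a\to\infty$ and $N/a^2\to\tau$, then in $L^2(Q)$*

$$\Pi^Q_NF_{a,\psi}\to0\quad\text{if }\tau<\mathfrak n(\psi),\qquad\qquad F_{a,\psi}-\Pi^Q_NF_{a,\psi}\to0\quad\text{if }\tau>\mathfrak n(\psi).$$

*Proof.* Write $F=F_{a,\psi}$ and $N_\pm=\lfloor(\mathfrak n(\psi)\pm\varepsilon)a^2\rfloor$, where $\varepsilon=|\tau-\mathfrak n(\psi)|/2$. By Proposition 3.4, the functions $e_-:=\Pi^P_{N_-}F$ and $e_+:=F-\Pi^P_{N_+}F$ have $L^2(P)$-norm at most $e^{-ca^2}$.

Hypercontractivity [12, Chapter 5] gives $\|S\|_{L^4(P)}\le3^{N/2}\|S\|_{L^2(P)}$ for $S$ of chaos order at most $N$. Hence $\|e_\pm\|_{L^4(P)}\le e^{Ca^2}$. By interpolation, $e_\pm\to0$ in $L^p(P)$ for some $p>2$.

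Suppose that $\tau>\mathfrak n(\psi)$. Then eventually $\|F-\Pi_N^QF\|_{L^2(Q)}\le\|e_+\|_{L^2(Q)}$, which tends to zero by Hölder's inequality.

Suppose that $\tau<\mathfrak n(\psi)$, and fix any $n$ and $r\in V_n$. The function $F-e_-$ is $P$-orthogonal to $V_{N_-}$, and $rV_{N_--n}\subseteq V_{N_-}$. So $r(F-e_-)/\rho$ is $Q$-orthogonal to $V_{N_--n}$, which eventually contains $V_N$. As $|F|=1$, it follows that

$$\|\Pi^Q_NF\|_{L^2(Q)}\le\|\rho-r\|_{L^2(\rho^{-1}P)}+\|re_-\|_{L^2(\rho^{-1}P)} .$$

The last term tends to zero by Hölder's inequality. The first can be made arbitrarily small by Lemma 3.3. □

## 4 Almost Sure Divergence for Brownian Observations

### 4.1 Partial Sums on Tori

Let $\mathbb{T}=\mathbb{R}/2\pi\mathbb{Z}$, and write $|\cdot|$ for normalised Haar measure. A *cube polynomial* on $\mathbb{T}^D$ is a function $f(\theta)=\sum_{\alpha\in\{0,1\}^D}\hat f(\alpha)e^{\mathrm{i}\alpha\cdot\theta}$. Given a polynomial $q$ of degree at most two with integer coefficients, put

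$$\Sigma_Rf:=\sum_{q(\alpha)<R}\hat f(\alpha)e^{\mathrm{i}\alpha\cdot\theta},\qquad f^*:=\max_R|\Sigma_Rf| .$$

On the cube $\{0,1\}^D$, every such $q$ agrees with a positive definite quadratic polynomial, and Theorem 3.5 can reproduce the latter. The first lemma moves arbitrary frequencies onto a cube, using few variables.

**Lemma 4.1.** *For all large $L$ there are $M_L\le512L^2$, an affine map $\pi:\mathbb{Z}^{M_L}\to\mathbb{Z}$, cube polynomials $(e_k)_{k\in\mathbb{Z}}$ on $\mathbb{T}^{M_L}$ and a Borel map $\Phi:\mathbb{T}^{M_L}\to\mathbb{T}$ with the following properties. The spectrum of $e_k$ lies in $\pi^{-1}(k)$. The function $|e_0|^2$ is a probability density under which $\Phi$ is uniform. Finally,*

$$\|e_k-e^{\mathrm{i}k\Phi}e_0\|_2\le(1+|k|)2^{-L/2}.$$

*Proof.* See Appendix A.3. □

We next construct two waves that live on almost disjoint sets, but whose interference is much larger than their overlap. Throughout this subsection, $\kappa:=(3/5)^{m/2}$ and constants are absolute.

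**Lemma 4.2.** *For all large $m$ there are $M\le m^{12}$, cube polynomials $v,w$ on $\mathbb{T}^M$, a Borel set $A\subset\mathbb{T}^M$ and a polynomial $q$ as above such that $q=0$ on the spectrum of $v$, $q=1$ on the spectrum of $w$, and*

$$\tfrac14\le\|v\|_2^2+\|w\|_2^2\le\frac{Cm^2}{\kappa},\qquad\|v\mathbb 1_A\|_2^2+\|w\mathbb 1_{A^c}\|_2^2\le5\kappa^2,\qquad\langle v\mathbb 1_A,w\rangle\ge\frac\kappa2 .\tag{7}$$

*Proof. Step 1: construction on $\mathbb{T}^m\times\mathbb{T}^m$.* Denote points by $(x,y)$ and frequencies by $(\xi,\eta)$. Let $E=[-\kappa,\kappa]^m$, $B=[-\frac\pi2,\frac\pi2]^m$ and $p=|B|=2^{-m}$. Let $b_\eta$ be the Fourier coefficients of $\mathbb 1_B$.

Under the probability weights $b_\eta^2/p$, the coordinates of $\eta$ are independent. Each equals $0$ with probability $1/2$, and equals a given odd $k$ with probability $2/(\pi k)^2$. Let $\Gamma$ be the set of $\eta$ such that $\|\eta\|_\infty\le4^m$ and $|\eta_j|=1$ for some $j$, and fix such an index $j=j(\eta)$. Since $4/\pi^2>2/5$,

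$$\sum_{\eta\notin\Gamma}b_\eta^2\le p\big((3/5)^m+m4^{-m}\big)\le2p\kappa^2,\qquad\sum_{\eta\in\Gamma}b_\eta^2\|\eta\|_1\le Cm^2p .\tag{8}$$

Let $T_\eta:=E+[0,2\pi]\eta\subset\mathbb{T}^m$ be the closed tube through $E$ in direction $\eta$. The volume formula for the sum of a cube and a segment gives $|T_\eta|\le|E|(1+\pi\|\eta\|_1/\kappa)$. Define $A_0:=E\times B^c$ and

$$v_0:=\frac1{\sqrt{p|E|}}\sum_{\eta\in\Gamma}b_\eta\,e^{\mathrm{i}\eta\cdot y}\,e^{\mathrm{i}\eta_jx_j}\,\mathbb 1_{T_\eta}(x),\qquad w_0:=\frac{\kappa}{\sqrt{p|E|}}\,\mathbb 1_E(x).$$

The function $\mathbb 1_{T_\eta}$ is invariant in direction $\eta$, and $\eta_j^2=1$. So $\xi\cdot\eta=1$ on the spectrum of $v_0$, while $\xi\cdot\eta=0$ on that of $w_0$. By (8), $\|v_0\|_2^2\le Cm^2/\kappa$. Also $\|w_0\|_2^2=(6/5)^m\le1/\kappa$.

A point $x\in E$ lies in all the tubes and satisfies $|e^{\mathrm{i}\eta_jx_j}-1|\le\kappa$. Parseval's identity in $y$ and (8) therefore give

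$$\Big\|v_0\mathbb 1_{E\times\mathbb{T}^m}-\frac{\mathbb 1_{E\times B}}{\sqrt{p|E|}}\Big\|_2^2\le3\kappa^2 .$$

Consequently

$$\|v_0\|_2\ge1-2\kappa,\qquad\|v_0\mathbb 1_{A_0}\|_2^2+\|w_0\mathbb 1_{A_0^c}\|_2^2\le4\kappa^2,\qquad|\langle v_0\mathbb 1_{A_0^c},w_0\rangle|\ge\kappa(1-2\kappa).\tag{9}$$

*Step 2: truncation.* The sets $E$ and $T_\eta$ are unions of translates of $E$. They meet each line parallel to an axis in at most $\pi/\kappa$ arcs, so the $k$-th Fourier coefficient of such a section is at most $1/(\kappa|k|)$. Their indicators thus have squared norm at most $2m/(\kappa^2K)$ on the frequencies $\|\xi\|_\infty>K$. Since $p|E|\ge e^{-Cm^2}$, deleting the frequencies with $\|\xi\|_\infty>2^{m^3}$ changes $v_0$ and $w_0$ by at most $\kappa^3$ in norm. Call the results $v_1,w_1$.

*Step 3: passage to the cube.* Apply Lemma 4.1 with $L=m^5$ in each of the $2m$ coordinates, so that $M=2mM_L\le m^{12}$. Keep the notation $\pi,\Phi$ for the product maps, and set $e_\zeta:=\bigotimes_ie_{\zeta_i}$. Define

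$$v:=\sum_\zeta\hat v_1(\zeta)e_\zeta,\qquad w:=\sum_\zeta\hat w_1(\zeta)e_\zeta,\qquad A:=\Phi^{-1}(A_0),$$

and $q(\alpha):=1-\xi\cdot\eta$ for $(\xi,\eta)=\pi(\alpha)$. The spectral conditions hold, and in particular $v\perp w$.

The map $Jg:=e_0\cdot(g\circ\Phi)$ is an isometry with $J(g\mathbb 1_{A_0})=\mathbb 1_AJg$. The sums defining $v$ and $w$ have at most $2^{3m^4}$ terms. In each of them, $\|e_\zeta-e^{\mathrm{i}\zeta\cdot\Phi}e_0\|_2\le4m(1+2^{m^3})2^{-m^5/2}$. Hence $v$ and $w$ are within $2\kappa^3$ of $Jv_0$ and $Jw_0$.

Since $\langle v\mathbb 1_A,w\rangle=-\langle v\mathbb 1_{A^c},w\rangle$, the bounds (7) now follow from Step 1, after multiplying $w$ by a constant of modulus one. □

**Proposition 4.3.** *For each $\eta>0$ there are $D$, a polynomial $q$ as above and a cube polynomial $f$ on $\mathbb{T}^D$ with $\|f\|_2\le\eta$ and $|\{f^*>1\}|\ge1-\eta$.*

*Proof. Step 1: adding up the interference.* Take the objects of Lemma 4.2 and let $T=\|v\|_2^2+\|w\|_2^2$. Divide $v$ and $w$ by $\sqrt T$, so that $u:=v+w$ has norm one. Put

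$$\delta:=\|v\mathbb 1_A\|_2^2+\|w\mathbb 1_{A^c}\|_2^2,\qquad c:=\langle v\mathbb 1_A,w\rangle,\qquad n:=\lfloor T/(5\kappa^2)\rfloor .$$

By (7), we have $n\delta\le1$, $nc\ge1/(20\kappa)$ and $n\le Cm^2\kappa^{-3}$.

On $(\mathbb{T}^M)^n$, consider $F(\theta):=\prod_{k\le n}u(\theta_k)$ and the polynomial $\sum_k2^{n-k}q(\alpha_k)$. This polynomial orders the $2^n$ products of $v$'s and $w$'s lexicographically. Choose the threshold $R(\theta):=\sum_k2^{n-k}\mathbb 1_A(\theta_k)$, and write $\tilde u:=v\mathbb 1_{A^c}+w\mathbb 1_A$. Sorting the products by the first digit at which they differ from $R(\theta)$ gives

$$\Sigma_{R(\theta)}F(\theta)=\sum_{k=1}^n\ \prod_{l<k}\tilde u(\theta_l)\cdot(v\mathbb 1_A)(\theta_k)\cdot\prod_{l>k}u(\theta_l).$$

Since $\langle w\mathbb 1_{A^c},v\rangle=-c$, we have $\langle\tilde u,u\rangle=1-\delta$. Also $\langle v\mathbb 1_A,u\rangle\ge c$. Taking the inner product with $F$ yields

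$$\int F^*|F|\ \ge\ c\sum_{k=1}^n(1-\delta)^{k-1}\ \ge\ \frac{nc}2\ \ge\ \frac1{40\kappa}.\tag{10}$$

*Step 2: finding a large level set.* Let $\mathsf W:=\sup_{h>0}h\,|\{F^*>h\}|^{1/2}$. Then $\int_SF^*\le2\mathsf W|S|^{1/2}$ for every Borel set $S$. For $\ell\in\mathbb{Z}$, let $m_\ell$ be the integral of $|F|^2$ over $\{e^\ell<|F|\le e^{\ell+1}\}$. Summing over these sets gives

$$\int F^*|F|\le2e\mathsf W\sum_\ell\sqrt{m_\ell}.$$

Since $|u|\le2^{M/2}$, we have $\int|u|^2\log^2|u|\le M^2$. Under the density $|F|^2$, the variable $\log|F|$ is a sum of $n$ independent terms, so its variance is at most $s^2:=nM^2$. If $\ell_0$ denotes its mean, then

$$\Big(\sum_\ell\sqrt{m_\ell}\Big)^2\le\sum_\ell m_\ell\Big(1+\frac{(\ell-\ell_0)^2}{s^2}\Big)\cdot\sum_\ell\Big(1+\frac{(\ell-\ell_0)^2}{s^2}\Big)^{-1}\le Cs .$$

As $s\le Cm^{13}\kappa^{-3/2}$, comparison with (10) shows that

$$\mathsf W\ \ge\ C^{-1}m^{-7}\kappa^{-1/4}\ \longrightarrow\ \infty\qquad(m\to\infty).\tag{11}$$

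*Step 3: spreading the level set, following [17].* Let $\eta'=\min(\eta,1)/3$ and $L=\log(1/\eta')$. Choose $h$ such that $\varpi:=|\{F^*>h\}|$ satisfies $h^2\varpi\ge\mathsf W^2/2$. Take independent uniform translations $\tau_i$ and independent uniform coefficients $\gamma_i\in[-1,1]$, and set

$$f:=\frac1{\eta'h}\sum_{i\le\lceil L/\varpi\rceil}\gamma_iF(\cdot+\tau_i).$$

Then $\mathbb{E}\|f\|_2^2\le4L/(\eta'\mathsf W)^2$.

Fix $\theta$. With probability at least $1-\eta'$ over the translations, there are $i$ and $R$ with $|\Sigma_RF(\theta+\tau_i)|>h$. In that case, given everything except $\gamma_i$, the probability that $|\Sigma_Rf(\theta)|\le1$ is at most $\eta'$. Hence $\mathbb{E}|\{f^*\le1\}|\le2\eta'$.

By (11), $\mathbb{E}\big[\|f\|_2+|\{f^*\le1\}|\big]\le\eta$ for large $m$. Some realisation of $f$ therefore has both required properties. □

### 4.2 From Tori to Signatures

**Theorem 4.4.** *Let $Q$ be an admissible law, and let $(N_j)$ be a schedule with $N_{j+1}/N_j\to1$, for instance $N_j=j$. Then $\Pi^Q_NZ\to Z$ in $L^2(Q)$ for every $Z\in L^2(Q)$. However, for a residual set of real-valued $Z\in L^2(Q)$,*

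$$\sup_j\big|\Pi^Q_{N_j}Z\big|=\infty\qquad Q\text{-almost surely.}$$

*Proof.* The first assertion follows from Lemma 3.3. For the second, we claim that for all $\eta\in(0,1)$ and $n\in\mathbb{N}$ there is a complex $Z$ with

$$\|Z\|_{L^2(Q)}\le2\eta\qquad\text{and}\qquad Q\Big(\sup_{N_j\ge n}\big|\Pi^Q_{N_j}Z\big|>1/\eta\Big)\ge1-2\eta .\tag{12}$$

By Proposition 4.3 and scaling, there are $q$ and $f$ on some $\mathbb{T}^D$ with $\|f\|_2\le\eta$ and $|\{f^*>1/\eta\}|\ge1-\eta$. Since $\alpha_i^2=\alpha_i$ on the cube, there is a symmetric matrix $\mathsf S$ such that, for every $b$,

$$q(\alpha)=q(0)+\alpha^{\intercal}(\mathsf S+b\,\mathrm{Id})\alpha-b\sum_i\alpha_i\qquad(\alpha\in\{0,1\}^D).$$

Take $b$ so large that $\mathsf S+b\,\mathrm{Id}$ is positive definite. Choose real polynomials $g_1,\dots,g_D$ with integral zero that have this Gram matrix in $L^2[0,1]$. Choose $g_0$ in their span with $\langle g_0,g_i\rangle=-b/2$ for all $i\ge1$. Then $g_\alpha:=g_0+\sum_i\alpha_ig_i$ satisfies $\|g_\alpha\|_2^2=q(\alpha)+\mathrm{const}$.

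Put $\psi_\alpha:=1+\sigma g_\alpha$. Expanding (3) gives

$$\mathfrak n(\psi_\alpha)=1+2\sigma^2\|g_\alpha\|_2^2+O(\sigma^3).$$

Fix $\sigma>0$ so small that all $\psi_\alpha$ are positive and that $q(\alpha)<q(\alpha')$ implies $\mathfrak n(\psi_\alpha)<\mathfrak n(\psi_{\alpha'})$. Define

$$Z_a:=\sum_\alpha\hat f(\alpha)F_{a,\psi_\alpha}=\chi_a\,f(\Theta_a),\qquad\Theta_a:=\Big(a\sigma\int_0^1g_i\,\mathrm{d}X^1\Big)_{1\le i\le D}\bmod2\pi,$$

where $\chi_a:=F_{a,1+\sigma g_0}$ has modulus one. The vector $(\int g_i\,\mathrm{d}X^1)_{1\le i\le D}$ has a Lebesgue density under $Q$. By the Riemann–Lebesgue lemma, $\Theta_a$ converges in law to Haar measure as $a\to\infty$.

For each of the finitely many distinct sums $\Sigma_Rf$, choose $\tau_R>0$ strictly above all $\mathfrak n(\psi_\alpha)$ with $q(\alpha)<R$ and strictly below all the others. As $N_{j+1}/N_j\to1$, there are indices $j=j(R,a)$ with $N_j/a^2\to\tau_R$. Theorem 3.5 gives

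$$\Pi^Q_{N_{j(R,a)}}Z_a-\chi_a\,(\Sigma_Rf)(\Theta_a)\longrightarrow0\quad\text{in }L^2(Q).$$

Hence $\max_R|\Pi^Q_{N_{j(R,a)}}Z_a|$ converges in law to $f^*$. Also $\|Z_a\|_{L^2(Q)}\to\|f\|_2$. This proves (12), with $Z=Z_a$ for large $a$.

For $K\in\mathbb{N}$, let $\mathcal U_K$ be the set of real $Z\in L^2(Q)$ with $Q(\sup_j|\Pi^Q_{N_j}Z|>K)>1-1/K$. This set is open, because its defining inequality is strict and is witnessed by finitely many $j$.

To see that $\mathcal U_K$ is dense, fix a real $Z_0\in V_n$, take $Z$ from (12), and let $\vartheta$ be a uniform angle. For $N_j\ge n$, the regression of $Z_0+\operatorname{Re}(e^{\mathrm{i}\vartheta}Z)$ is $Z_0+\operatorname{Re}(e^{\mathrm{i}\vartheta}\Pi^Q_{N_j}Z)$. If $|z|>1/\eta$, then $|\operatorname{Re}(e^{\mathrm{i}\vartheta}z)|\le\eta^{-1/2}$ has probability at most $\eta^{1/2}$. By Fubini's theorem, there is a $\vartheta$ for which some regression exceeds $K$ in modulus outside a set of $Q$-measure at most

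$$2\eta+\eta^{1/2}+Q\big(|Z_0|>\eta^{-1/2}-K\big).$$

Letting $\eta\to0$ shows that $Z_0$ lies in the closure of $\mathcal U_K$. So $\mathcal U_K$ is dense by Lemma 3.3. By Baire's theorem $\bigcap_K\mathcal U_K$ is residual, and each of its elements has the asserted property. □

## 5 Robust Signatures and Conditional Distributions

We now work in the setting of [2]. Let $\mathcal X$ be the Banach space of absolutely continuous paths from the origin, with the 1-variation norm. A feature normalisation [9], [2, Definition 3.14] provides a continuous function $\lambda:\mathcal X\to(0,\infty)$ and a constant $R$ such that the features $\xi_w:=\lambda^{|w|}S_w$ satisfy $|\xi_w|\le R$. Put

$$\mathcal R_N:=\operatorname{span}_{\mathbb{R}}\{\xi_w\mid|w|\le N\}.$$

The shuffle identity gives $\mathcal R_N\mathcal R_{N'}\subseteq\mathcal R_{N+N'}$. Since the time coordinate satisfies $S_0\equiv1$, it also gives $\lambda^nV_n\subseteq\mathcal R_n$.

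### 5.1 No Schedule Works for All Laws

Let $B$ be an indicator, such as $\mathbb 1_A(Y)$ for a second process $Y$. Let $\mathcal P$ be the Polish space of laws $\mu$ of $(X,B)$ on $\mathcal X\times\{0,1\}$, with the weak topology. Write $r_N^\mu$ for the regression of $B$ on $\mathcal R_N$. By [2, Corollary 4.6], it converges to $\mathbb{P}(B=1\,|\,X)$ in $L^2$.

**Theorem 5.1.** *For every feature normalisation and every schedule $(N_j)$, there is a residual set of laws $\mu\in\mathcal P$ under which $\sup_j|r^\mu_{N_j}(X)|=\infty$ almost surely.*

*Proof.* The laws whose Gram matrix on $\mathcal R_N$ is invertible form an open set $\mathcal G_N$. On it, $r_N^\mu$ depends continuously on $\mu$ in the supremum norm. By the portmanteau theorem, the set

$$\mathcal U_K:=\bigcup_J\Big\{\mu\in\mathcal G_{N_J}\ \Big|\ \mu\big(\max_{j\le J}|r^\mu_{N_j}|>K\big)>1-1/K\Big\}$$

is open. It suffices to show that it is dense.

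Fix a law $\mu_0$ under which $X$ takes finitely many values $x_1,\dots,x_M$ and $\pi_i:=\mathbb{P}(B=1\,|\,X=x_i)\in(0,1)$. Such laws are dense. Apply Lemma 2.1 with $\eta\le\min_i\min(\pi_i,1-\pi_i)$ and $(2K+1)\eta<1/(2K)$. Fix $D>M|\Omega_0|$.

*Step 1: directions that become visible one after another.* We choose in turn injective linear maps $T_l:\mathbb{R}^D\to\mathcal X$ with independent ranges, and members $n_1<\dots<n_q$ of the schedule, such that:

(a) $\mathrm{D}S(x_i)T_{l'}=0$ for all $i$, all $S\in V_{n_l}$ and all $l'>l$;

(b) for all $i,l$ and $u\in\mathbb{R}^D$ there is $S_{i,l,u}\in V_{n_l}$, linear in $u$, which vanishes at $x_1,\dots,x_M$ and satisfies $\mathrm{D}S_{i,l,u}(x_{i'})T_{l'}u'=\delta_{ii'}\delta_{ll'}\,u\cdot u'$.

Condition (a) confines the range of each new map to a subspace of finite codimension, so it can be met. For (b), note that the signature functionals $x\mapsto\int t^k\mathrm{d}x^c_t$ separate points. Some linear combination $L_u$ of them therefore has the required values on the ranges of $T_1,\dots,T_l$. Multiply $L_u(x-x_i)$ by a polynomial in these functionals that equals $1$ at $x_i$ and vanishes to second order at the other points. Then take $n_l$ large enough. The cases $l'>l$ of (b) follow from (a).

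*Step 2: making the normalisation symmetric.* For $\omega\in\Omega_0$, put $v_u(\omega):=\sum_l\varphi_l(\omega)T_lu$. Given $a>0$, the map

$$u\longmapsto\big(\lambda(x_i+av_u(\omega))-\lambda(x_i-av_u(\omega))\big)_{i,\omega}$$

is odd and continuous on the unit sphere of $\mathbb{R}^D$. By the Borsuk–Ulam theorem it has a zero $u=u(a)$.

Let $I$, $\epsilon$ and $\omega$ be independent, where $x_I$ has the law of $X$ under $\mu_0$ and $\epsilon$ is a fair sign. Set $X':=x_I+a\epsilon v_u(\omega)$. Then $\lambda(X')$ does not depend on $\epsilon$. Moreover, $\beta:=a+\max|\lambda(X')-\lambda(x_I)|$ tends to zero with $a$. Constants below are independent of $a$.

*Step 3: the perturbed law.* Fix a probability measure $\nu$ on $\mathcal X$ whose $L^2$-seminorm $\|\cdot\|_\nu$ is a norm on $\mathcal R_{n_q}$. Put $\varepsilon:=a^2\beta$ and $y_l:=\epsilon(\varphi_1+\dots+\varphi_l)$. For $t\in[0,1]$, let $B'$ be an indicator with conditional mean $\pi_I+ty_q$ given $(I,\epsilon,\omega)$, and set

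$$\mu:=(1-\varepsilon)\,\mathrm{Law}(X',B')+\varepsilon\,\nu\otimes\delta_0\ \in\ \mathcal G_{n_q}.$$

As $a\to0$, we have $\mu\to\mu_0$ for any choice of $t$. The regression $r^\mu_{n_l}$ minimises

$$(1-\varepsilon)\,\mathbb{E}\big(y-r(X')\big)^2+\varepsilon\|r\|_\nu^2\qquad(r\in\mathcal R_{n_l})\tag{13}$$

for $y=\pi_I+ty_q$. By linearity it equals $\bar r_l+tr_l$, where $\bar r_l$ and $r_l$ are the minimisers for $y=\pi_I$ and $y=y_q$.

*Step 4: $r_l(X')\to y_l$ as $a\to0$.* Comparison with $r=0$ in (13) gives $\|r_l\|_\nu=O(\varepsilon^{-1/2})$ and $r_l(X')=O(1)$. Write $r_l=\sum_{n\le n_l}\lambda^nS^{(n)}$, with $S^{(n)}\in V_n$ of size $O(\varepsilon^{-1/2})$. By Step 2, the part of $r_l(X')$ that is odd in $\epsilon$ equals

$$a\epsilon\sum_n\lambda(x_I)^n\,\mathrm{D}S^{(n)}(x_I)v_u(\omega)+O(a\beta\varepsilon^{-1/2}).$$

The error is $O(\sqrt\beta)$. By (a), the main term lies in $\mathcal H_l:=\operatorname{span}\{\mathbb 1_{I=i}\,\epsilon\varphi_{l'}\mid i\le M,\ l'\le l\}$.

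For $l'\le l$, consider $r':=a^{-1}(\lambda/\lambda(x_i))^{n_{l'}}S_{i,l',u}\in\mathcal R_{n_l}$. By (b), $r'(X')=\mathbb 1_{I=i}\,\epsilon\varphi_{l'}+O(\beta)$, and $\|r'\|_\nu=O(1/a)$. The normal equations of (13) give

$$(1-\varepsilon)\,\mathbb{E}\big[(y_q-r_l(X'))\,r'(X')\big]=\varepsilon\langle r_l,r'\rangle_\nu=O(\sqrt\beta).$$

Hence the odd part of $r_l(X')$ tends to the projection of $y_q$ onto $\mathcal H_l$, which is $y_l$. Testing the normal equations against $r_l$ itself gives $\mathbb{E}\,r_l(X')^2\le\mathbb{E}[y_qr_l(X')]\to\mathbb{E}\,y_l^2$. So the even part tends to zero.

*Step 5: the choice of $t$.* For small $a$, Step 4 and Lemma 2.1 give $\max_l|r_l(X')|>1/\eta$ with probability greater than $1-\eta$. At any such outcome, the values of $t$ with $\max_l|\bar r_l(X')+tr_l(X')|\le K$ form a set of length at most $2K\eta$. By Fubini's theorem, some $t\in[0,1]$ satisfies

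$$\mu\big(\max_l|r^\mu_{n_l}|\le K\big)\le(2K+1)\eta+\varepsilon<1/K .$$

Thus $\mu\in\mathcal U_K$, and $\mathcal U_K$ is dense. □

### 5.2 A Positive Formula that Converges Under Every Law

Let $w_1,w_2,\dots$ list every word infinitely often, and put $h_i:=\frac12(1+\xi_{w_i}/R)\in[0,1]$. For $b\in\{0,1\}^n$, define

$$p_b:=\prod_{i\le n}h_i^{b_i}(1-h_i)^{1-b_i},\qquad M_nZ:=\sum_{b\in\{0,1\}^n}\frac{\mathbb{E}[Z\,p_b(X)]}{\mathbb{E}[p_b(X)]}\,p_b(X),\tag{14}$$

omitting terms with zero denominator. This has the form of a Bernstein–Durrmeyer operator [5]. It is a linear functional of the robust signature at the level $|w_1|+\dots+|w_n|$, which depends neither on $Z$ nor on the law.

**Proposition 5.2.** *For every $\mathcal X$-valued $X$ and every $Z\in L^p$ with $1<p<\infty$,*

$$M_nZ\to\mathbb{E}[Z\,|\,X]\ \text{ almost surely and in }L^p,\qquad\big\|\sup_n|M_nZ|\big\|_p\le\frac p{p-1}\|Z\|_p .$$

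*If $Y$ takes values in a Polish space, then $A\mapsto M_n\mathbb 1_A(Y)$ is almost surely a probability measure, and it converges weakly to $\mathbb{P}(Y\in\cdot\,|\,X)$ almost surely.*

*Proof.* Enlarge the probability space by coins $b_i$ that are independent given the original $\sigma$-algebra, with success probabilities $h_i(X)$. Put $Z_n:=\mathbb{E}[Z\,|\,b_1,\dots,b_n]$. By Bayes' rule, $Z_n$ is the ratio in (14), so $M_nZ=\mathbb{E}[Z_n\,|\,X]$.

By the law of large numbers, the coins determine all $\xi_w(X)$. They therefore determine $X$, by [2, Lemma 4.2]. They are also independent of $Z$ given $X$. The martingale $(Z_n)$ thus converges to $\mathbb{E}[Z\,|\,X]$, almost surely and in $L^p$.

Doob's inequality bounds $\|\sup_n|Z_n|\|_p$ by $\frac p{p-1}\|Z\|_p$. Conditional dominated convergence and Jensen's inequality then give the first assertions. The $p_b$ are nonnegative and sum to one, so (14) defines probability measures. Their weak convergence follows by applying the first part to a countable convergence-determining family of bounded continuous functions of $Y$. □

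## 6 Outlook

The divergence proved here occurs with exact expectations, so it is not caused by sampling or discretisation. Theorem 4.4 treats fixed natural laws, with square-integrable targets and the unnormalised signature. Theorem 5.1 treats bounded targets and every normalisation, but for generic laws. We have not determined whether conditional probabilities given a Brownian motion can diverge, nor what happens for its robust signature. Convergence along the dyadic levels $N_j=2^j$ for Brownian motion is also left open.

## Appendix A Additional Proofs

### A.1 Proof of Lemma 2.1

Let $\Omega_0=\{\pm1\}^n$ carry the uniform measure. For each $k<n$ and each $b\in\{\pm1\}^k$ whose partial sums all have modulus less than $n^{3/4}$, put

$$\varphi_b(\omega):=n^{-7/8}\,\omega_{k+1}\,\mathbb 1\{\omega\text{ begins with }b\}.$$

These Haar functions are orthogonal. Their sum is $n^{-7/8}$ times a stopped random walk, so it is bounded by $2n^{-1/8}$.

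Order them by $x(b):=\sum_ib_i2^{-i}$. A prefix $b$ of $\omega$ of length $k$ satisfies $x(b)<x(\omega)$ exactly when $\omega_{k+1}=1$. With probability tending to one, the walk is never stopped and has at least $n/3$ positive steps. The partial sum over $\{b\mid x(b)<x(\omega)\}$ is then at least $n^{1/8}/3$. Now take $n$ large. □

### A.2 Proof of Lemma 3.3

The Stratonovich integral of a word is its Itô integral plus a combination of Itô integrals of shorter words. The latter arise by replacing adjacent equal spatial letters with $0$. So the Itô integrals of length at most $N$ also span $V_N$.

By the stochastic Fubini theorem, the Itô integral of $0^{m_0}i_10^{m_1}\cdots i_k0^{m_k}$ is $I_{\boldsymbol i}$ applied to

$$\prod_{l=0}^k\frac{(t_{l+1}-t_l)^{m_l}}{m_l!},\qquad t_0=0,\quad t_{k+1}=1.$$

For $\sum_lm_l\le N-k$, these kernels span the polynomials of degree at most $N-k$. The Itô isometry now gives the decomposition.

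The algebra $\bigcup_NV_N$ contains all polynomials in the Gaussian variables $\int t^n\mathrm{d}X^i_t$, which generate the $\sigma$-algebra of $X$. Such polynomials are dense in $L^p(P)$ for $p<\infty$ [12, Chapter 2]. The weighted statements follow by Hölder's inequality. □

### A.3 Proof of Lemma 4.1

Let $r=256L$, and use variables $\theta_{ji}$ with $0\le j\le L$ and $1\le i\le r$. Put $k_0=r(2^{L+1}-1)/2$ and $\pi(\alpha):=\sum2^j\alpha_{ji}-k_0$. Define cube polynomials $D_k$, with spectrum in $\pi^{-1}(k)$, by

$$G(\theta,\varphi):=e^{\mathrm{i}k_0\varphi}\prod_{j,i}\frac{1+e^{\mathrm{i}(\theta_{ji}-2^j\varphi)}}{\sqrt2}=\sum_kD_k(\theta)e^{-\mathrm{i}k\varphi}.$$

For uniform $\alpha$, the variable $\pi(\alpha)$ takes at most $r2^{L+1}$ values. Its characteristic function is nonnegative because $r$ is even, so $0$ is a most likely value. Hence $\|D_0\|_2^2\ge(r2^{L+1})^{-1}$. Set $e_k:=D_k/\|D_0\|_2$.

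We recover $\varphi$ from $\theta$ as in phase estimation [14]. Under the density $|G(\cdot,\varphi)|^2$, the $\theta_{ji}$ are independent, and $\zeta_j:=\frac2r\sum_ie^{\mathrm{i}\theta_{ji}}$ has mean $e^{\mathrm{i}2^j\varphi}$. Let

$$\mathcal C(\theta):=\big\{\varphi\in\mathbb{T}\ \big|\ |\zeta_j-e^{\mathrm{i}2^j\varphi}|\le\tfrac12\text{ for all }j\big\}.$$

By Hoeffding's inequality, $\varphi\notin\mathcal C(\theta)$ has probability at most $4(L+1)e^{-r/64}$.

If $\varphi,\varphi'\in\mathcal C(\theta)$, then each $2^j(\varphi-\varphi')$ is within $\pi/3$ of $2\pi\mathbb{Z}$. Induction on $j$ shows that $\mathcal C(\theta)$ has diameter at most $\tau:=2^{1-L}$.

The flow $\theta_{ji}\mapsto\theta_{ji}+2^js$ preserves $|D_0|$ and translates $\mathcal C(\theta)$ by $s$. On the slice $\theta_{01}=0$, let $\Phi(\theta)$ be the least element of $\mathcal C(\theta)$ in $[0,2\pi)$, or $0$ if this set is empty. Extend $\Phi$ so that the flow translates it by $s$. Then $\Phi$ is uniform under $|e_0|^2$, and $\Phi\in\mathcal C$ whenever $\mathcal C$ is nonempty.

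Finally,

$$D_k-e^{\mathrm{i}k\Phi}D_0=\int_{\mathbb{T}}\big(e^{\mathrm{i}k\varphi}-e^{\mathrm{i}k\Phi}\big)G(\cdot,\varphi)\,\mathrm{d}\varphi .$$

Split the integral over $\mathcal C(\theta)$ and its complement, and apply the Cauchy–Schwarz inequality to each part. This gives

$$\|e_k-e^{\mathrm{i}k\Phi}e_0\|_2\le\sqrt{r2^{L+1}}\,\Big(|k|\tau^{3/2}+4\sqrt{L+1}\,e^{-2L}\Big),$$

which is at most $(1+|k|)2^{-L/2}$ for large $L$. □

## References

[1] E. Abi Jaber, D. Bastide, R. Pécheul, and C. Rey. Convergence rates for truncated and discretised signature expansions. *arXiv:2611.16087*, 2026.

[2] R. Alaifari and A. Schell. Conditioning on Stochastic Processes via Signatures. Research Report 2023-45, Seminar für Angewandte Mathematik, ETH Zürich, 2023.

[3] C. Bayer and J. Kellermann. Statistical guarantees for signature kernel ridge regression. *arXiv:2611.17934*, 2026.

[4] C. Bayer, L. Pelizzari, and J. Schoenmakers. Primal and dual optimal stopping with signatures. *arXiv:2312.03444*, 2023.

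[5] E. E. Berdysheva and K. Jetter. Multivariate Bernstein–Durrmeyer operators with arbitrary weight functions. *J. Approx. Theory*, **162**:576–598, 2010.

[6] L. Carleson. On convergence and growth of partial sums of Fourier series. *Acta Math.*, **116**:135–157, 1966.

[7] M. Ceylan and D. J. Prömel. Global universal approximation with Brownian signatures. *arXiv preprint*, 2025.

[8] I. Chevyrev, E. Ferrucci, D. Lee, T. Lyons, H. Oberhauser, and N. Tapia. Orthogonal polynomials on path-space. *arXiv:2602.18808*, 2026.

[9] I. Chevyrev and H. Oberhauser. Signature moments to characterize laws of stochastic processes. *J. Mach. Learn. Res.*, **23**.176:1–42, 2022.

[10] C. F. Dunkl and Y. Xu. *Orthogonal Polynomials of Several Variables.* Second edition, Cambridge University Press, 2014.

[11] B. Horvath, Wen Su, Wu Su, B. Wang, and R. Zhang. How Fast Do Signatures Learn? Statistical Theory and Applications for Path Regression. *arXiv:2607.17865*, 2026.

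[12] S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.

[13] B. S. Kashin and A. A. Saakyan. *Orthogonal Series.* American Mathematical Society, 1989.

[14] A. Yu. Kitaev. Quantum measurements and the Abelian stabilizer problem. *arXiv:quant-ph/9511026*, 1995.

[15] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[16] B. Muckenhoupt. Equiconvergence and almost everywhere convergence of Hermite and Laguerre series. *SIAM J. Math. Anal.*, **1**:295–321, 1970.

[17] E. M. Stein. On limits of sequences of operators. *Ann. of Math.*, **74**:140–170, 1961.
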